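# A SHORT CONVERGENCE PROOF FOR SUCCESSIVE UPPER APPROXIMATION METHODS IN GENERALIZED FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boufi, Fadil and Roubi minimize a maximum of ratios under constraints by successively minimizing upper approximations of a parametric function. Their main theorem asserts that, for continuous approximations, continuous objective and constraints, and convex directional derivatives, cluster points of the iterates satisfy Karush–Kuhn–Tucker type conditions. Their proof also uses a bound on the denominators over the feasible set. We give a short, self-contained proof that needs this bound only along one subsequence of iterates. It consists of one chain of inequalities and the choice of a vector of least norm in a closed set. No minimax theorem, formula for the derivative of a maximum, or active index set is used. A one-dimensional example shows that the assertion is false if the bound is dropped altogether.

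**Mathematics Subject Classification.** 90C32, 90C26, 90C46.

**Keywords.** Fractional programming, optimality conditions, successive upper approximation, method of centers.

## 1. Introduction

A generalized fractional program (GFP) asks for the minimum, under constraints, of the largest of finitely many ratios. An account of the theory and its applications is given in [15].

Many algorithms for GFP replace each ratio by a difference that depends on a parameter. This idea was used by Dinkelbach [6] for one ratio and extended to several ratios in [3]. The method of centers of [14] also places the constraints in the parametric function. Since the resulting subproblems may be nonconvex, it is natural to replace them by upper approximations, as was done for general programs in [9, 13]. For GFP, a scheme of this kind that computes directional stationary points appears in Section 7.2.4 of [4]; see also the discussion in [10].

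Our subject is the scheme of Boufi, Fadil and Roubi [2], which approximates the parametric function of the method of centers. Their main result, Theorem 4 of [2], gives Karush–Kuhn–Tucker (KKT) type conditions at cluster points under continuity and directional convexity assumptions. To obtain the multipliers, they write the parametric function as a maximum over a simplex and differentiate it by a theorem of Pshenichnyi [12]. They then apply Fan's minimax theorem [7] on the active face, and show by semicontinuity that the dual maximum is attained.

We replace these steps by one elementary construction. Each function is modeled by its value plus its directional derivative, whether or not it is active. The multipliers are read off from a vector of least norm in a translated cone built from these models. Complementarity follows by evaluating the resulting inequality at the point itself.

One hypothesis needs attention. The proof of Theorem 4 in [2] invokes Proposition 5, Item 2 of that paper, which assumes that the denominators are bounded above on the feasible set. The printed theorem does not repeat this assumption, and we show that it is false without some such bound. We prove the theorem with the same conclusion under a weaker bound, which concerns only one subsequence. Everything that the proof of Theorem 4 in [2] establishes is therefore recovered.

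The ingredients have a history. The descent and limit argument follows Theorem 1 of [13] and Proposition 5 of [2]. Models that retain the values of inactive functions are familiar from Pshenichnyi's linearization method and from the optimality functions in [11]. The passage from these models to multipliers is an instance of the theorem of the alternative of Fan, Glicksberg and Hoffman [8]. We prove that instance directly, by the classical nearest point argument for Farkas' lemma; see [5], and [1] for an elementary treatment of smooth multiplier rules. Our contribution is the shorter proof obtained by combining these ideas, together with the weaker hypothesis and the counterexample. None of the cited results is used in our proofs.

Section 2 fixes the notation and Section 3 constructs the multipliers. Section 4 recalls the algorithm and Section 5 proves the main theorem. Section 6, which is not needed for that proof, examines the bound on the denominators. Section 7 concludes.

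## 2. Preliminaries

Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Let $f_i,g_i,h_j:\mathbb R^n\to\mathbb R$ for $i\in I=\{1,\dots,m\}$ and $j\in J=\{1,\dots,p\}$. Put $h=\max_{j\in J}h_j$ and $X=\{x\in C\mid h(x)\le0\}$, and suppose that every $g_i$ is positive on $X$. The problem is

$$
\inf_{x\in X}\ \lambda(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},\tag{P}
$$

and its parametric function is

$$
\mathcal F(x,\mu)=\max_{(i,j)\in I\times J}\{f_i(x)-\mu g_i(x),\ h_j(x)\}.
$$

By the definition of $\lambda$,

$$
\mathcal F(y,\lambda(y))=0\quad\text{for all }y\in X.\tag{1}
$$

We write $f'(y;d)=\lim_{t\downarrow0}\,[f(y+td)-f(y)]/t$, and call $f$ directionally differentiable at $y$ if this limit exists in $\mathbb R$ for every $d$. Inequalities between vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** The data are *directionally convex at* $y\in X$ if all $f_i,g_i,h_j$ are directionally differentiable at $y$, and all the functions $f_i'(y;\cdot)-\lambda(y)g_i'(y;\cdot)$ and $h_j'(y;\cdot)$ are convex.

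**Definition 2.** A point $y\in X$ is a *KKT type point* if there are $\alpha_i\ge0$ and $\beta_j\ge0$, with $\sum_i\alpha_i+\sum_j\beta_j=1$, such that

$$
\sum_{i\in I}\alpha_i\big(f_i'(y;x-y)-\lambda(y)g_i'(y;x-y)\big)+\sum_{j\in J}\beta_jh_j'(y;x-y)\ge0\quad\text{for all }x\in C,\tag{2}
$$

$$
\alpha_i\big(f_i(y)-\lambda(y)g_i(y)\big)=0\quad\text{and}\quad\beta_jh_j(y)=0\quad\text{for all }(i,j)\in I\times J.\tag{3}
$$

These are exactly the conditions of [2]. They are of Fritz John form, since $\alpha=0$ is allowed.

## 3. Optimality conditions for GFP

The next theorem produces multipliers at any feasible point from which $\mathcal F$ has no first-order descent within $C$.

**Theorem 1.** *Let the data be directionally convex at $y\in X$, and suppose that*

$$
\liminf_{t\downarrow0}\ \frac{\mathcal F\big(y+t(x-y),\lambda(y)\big)}{t}\ge0\quad\text{for all }x\in C.\tag{4}
$$

*Then $y$ is a KKT type point.*

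*Proof.* Let $\varphi:\mathbb R^n\to\mathbb R^{m+p}$ have the components $f_i-\lambda(y)g_i$ and $h_j$, and put

$$
\psi(x)=\varphi(y)+\varphi'(y;x-y).
$$

The components of $\psi$ are convex, and $\psi(y)=\varphi(y)\le0$ by (1). For $x\in C$ and $0<t\le1$,

$$
\varphi\big(y+t(x-y)\big)=(1-t)\varphi(y)+t\psi(x)+o(t)\le t\psi(x)+o(t).
$$

The largest component of the left side is the numerator in (4). Hence $\max_\ell\psi_\ell(x)\ge0$ for all $x\in C$. Consequently $\max_\ell u_\ell\ge0$ for every $u$ in the set

$$
D=\{u\in\mathbb R^{m+p}\mid u\ge s\psi(x)\text{ for some }s>0\text{ and }x\in C\},
$$

and also for every $u$ in its closure. The set $D$ contains $\psi(C)$, and it contains the coordinate unit vectors because $\psi(y)\le0$. It is stable under positive multiples. It is also stable under sums, since $C$ is convex and

$$
s\psi(x)+s'\psi(x')\ge(s+s')\,\psi\Big(\frac{sx+s'x'}{s+s'}\Big).
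$$

Let $w$ be a vector of least norm in the nonempty closed set $(1,\dots,1)+\operatorname{cl}D$. Then $\max_\ell w_\ell\ge1$, so $w\ne0$. For $u\in D$ and $t>0$, the vector $w+tu$ lies in the same set, so $\|w+tu\|^2\ge\|w\|^2$. Expanding, dividing by $t$ and letting $t\downarrow0$ gives $\langle w,u\rangle\ge0$. In particular, $w\ge0$ and

$$
\langle w,\varphi(y)\rangle+\langle w,\varphi'(y;x-y)\rangle\ge0\quad\text{for all }x\in C.\tag{5}
$$

At $x=y$, this says that the nonpositive numbers $w_\ell\varphi_\ell(y)$ have a nonnegative sum, so they all vanish. Thus $(\alpha,\beta)=w/\sum_\ell w_\ell$ satisfies (3), and (5) reduces to (2). □

**Remark 1.** If $y$ solves (P), then $\mathcal F(\cdot,\lambda(y))\ge0$ on $C$. Indeed, $\lambda\ge\lambda(y)$ on $X$ and $h>0$ on $C\setminus X$. So (4) holds, and Theorem 1 contains the necessary conditions of Theorem 1 in [2].

## 4. Upper bounding functions and algorithm for GFP

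As in [2], an *upper bounding function* is a real function $\mathcal U$ such that, for all $x\in C$ and $y\in X$:

- **(A1)** $\mathcal U(y,y)=\mathcal F(y,\lambda(y))$;
- **(A2)** $\mathcal U(x,y)\ge\mathcal F(x,\lambda(y))$;
- **(A3)** $\mathcal U(\cdot,y)$ and $\mathcal F(\cdot,\lambda(y))$ have the same directional derivative at $y$ in the direction $x-y$.

Given such a function, the method of [2] runs as follows.

**Algorithm 1.**

0. Take $x^0\in X$ and set $k=0$.
1. Let $x^{k+1}$ be any minimizer of $\mathcal U(\cdot,x^k)$ on $C$.
2. Stop if $\mathcal U(x^{k+1},x^k)=0$. Otherwise increase $k$ by one and go to Step 1.

The minimizers in Step 1 are assumed to exist. We write $\lambda_k=\lambda(x^k)$.

**Proposition 1.** *At every iteration, $x^{k+1}\in X$ and $\lambda_{k+1}\le\lambda_k$.*

*Proof.* We argue by induction. If $x^k\in X$, then (A2), Step 1, (A1) and (1) give

$$
\mathcal F(x^{k+1},\lambda_k)\le\mathcal U(x^{k+1},x^k)\le\mathcal U(x^k,x^k)=0.\tag{6}
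$$

So $h(x^{k+1})\le0$, and $f_i(x^{k+1})\le\lambda_kg_i(x^{k+1})$ for all $i$. The first inequality gives $x^{k+1}\in X$. Dividing the second by $g_i(x^{k+1})>0$ gives $\lambda_{k+1}\le\lambda_k$. □

## 5. Convergence of the successive upper bounding algorithm

We now prove the main theorem.

**Theorem 2.** *Let $\mathcal U$ satisfy (A1)–(A3). Suppose that $h$ is continuous, and that $\lambda$ and the functions $\mathcal U(z,\cdot)$, $z\in C$, are continuous on $X$. Let $\hat x$ be a cluster point of an infinite sequence $\{x^k\}$ generated by Algorithm 1. Then $\hat x\in X$. Suppose further that the data are directionally convex at $\hat x$, and that*

**(B)** *there are an infinite set $K\subset\mathbb N$ and a number $M$ such that $x^k\to\hat x$ along $K$, and $g_i(x^{k+1})\le M$ for all $k\in K$ and $i\in I$.*

*Then $\hat x$ is a KKT type point.*

*Proof.* The set $X$ is closed and contains the iterates, so $\hat x\in X$. The sequence $\{\lambda_k\}$ is monotone and has a subsequence converging to $\lambda(\hat x)$. Hence $\lambda_k\to\lambda(\hat x)$.

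Fix $z\in C$. For $k\in K$, choose $i$ with $\lambda_{k+1}=f_i(x^{k+1})/g_i(x^{k+1})$. Using $\lambda_{k+1}\le\lambda_k$ and (B), then (A2), then Step 1, we obtain

$$
M(\lambda_{k+1}-\lambda_k)\le f_i(x^{k+1})-\lambda_kg_i(x^{k+1})\le\mathcal U(x^{k+1},x^k)\le\mathcal U(z,x^k).
$$

Passing to the limit along $K$ gives

$$
\mathcal U(z,\hat x)\ge0=\mathcal U(\hat x,\hat x)\quad\text{for all }z\in C.\tag{7}
$$

For $x\in C$, take $z=\hat x+t(x-\hat x)$ and let $t\downarrow0$. The derivative of $\mathcal U(\cdot,\hat x)$ at $\hat x$ in the direction $x-\hat x$ is therefore nonnegative. By (A3) and (1), this is condition (4) at $y=\hat x$, and Theorem 1 applies. □

**Remark 2.** The proof of Theorem 4 in [2] uses the condition

$$
\Delta:=\sup_{x\in X}\max_{i\in I}g_i(x)<\infty .
$$

Under this condition, (B) holds at every cluster point with $M=\Delta$, so Theorem 2 contains that result. Condition (B) also holds whenever the iterates are bounded and the $g_i$ are continuous.

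**Remark 3.** If the algorithm stops at iteration $k$, then (7) holds with $x^k$ in place of $\hat x$. The last paragraph of the proof shows that $x^k$ is a KKT type point, provided that the data are directionally convex there. This is Proposition 4 of [2].

## 6. The bound on the denominators

### 6.1. A GFP with unbounded denominator

The following example meets every hypothesis printed in Theorem 4 of [2] and violates its conclusion. Hence (B) cannot be deleted from Theorem 2.

**Example 1.** Take $m=p=1$, $C=\mathbb R$, $f_1(x)=x$, $g_1(x)=1+x^2$ and $h_1(x)=-1$. Then $X=\mathbb R$, the data are smooth, and $\lambda(y)=y/(1+y^2)$. A direct computation gives

$$
\mathcal F(x,\lambda(y))=\max\Big\{\frac{(x-y)(1-xy)}{1+y^2},\,-1\Big\}.
$$

Define

$$
\mathcal U(x,y)=\frac{\max\{(x-y)(1-xy),\,-1\}}{1+y^2}.
$$

This function is continuous on $\mathbb R^2$. It is at least $\mathcal F(x,\lambda(y))$ everywhere, with equality for $x$ near $y$. So (A1)–(A3) hold. Moreover, $x$ minimizes $\mathcal U(\cdot,y)$ whenever $(x-y)(1-xy)\le-1$, and the minimum value is then negative.

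Put $x^k=2^{k+2}$ for even $k$ and $x^k=2^{-k-2}$ for odd $k$, so that the sequence is $4,\frac18,16,\frac1{32},\dots$.

- For even $k$, we have $x^{k+1}-x^k\le-3$ and $1-x^kx^{k+1}=\frac12$.
- For odd $k$, we have $x^{k+1}-x^k\ge3$ and $1-x^kx^{k+1}=-1$.

In both cases $(x^{k+1}-x^k)(1-x^kx^{k+1})\le-1$. Thus $\{x^k\}$ is an infinite sequence generated by Algorithm 1, and $0$ is a cluster point.

At $y=0$, condition (3) forces $\beta_1=0$, hence $\alpha_1=1$. Condition (2) then reads $x\ge0$ for all $x\in\mathbb R$, which is false.

### 6.2. Smooth GFP with Lipschitz gradients

For the quadratic approximation in Section 6 of [2], condition (B) holds automatically. Suppose that all $f_i,g_i,h_j$ have $L$-Lipschitz gradients on $\mathbb R^n$, with $L>0$. For $y\in X$, let $\varphi^y_\ell$ denote the functions $f_i-\lambda(y)g_i$ and $h_j$, and put $L_y=L(1+|\lambda(y)|)$. The approximation is

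$$
\mathcal U(x,y)=\max_\ell\big\{\varphi^y_\ell(y)+\langle\nabla\varphi^y_\ell(y),x-y\rangle\big\}+\tfrac{L_y}{2}\|x-y\|^2.\tag{8}
$$

The next statement is Theorem 5 of [2], which is also printed without a bound on the denominators. In this case no bound is needed.

**Corollary 1.** *If the data have $L$-Lipschitz gradients and $\mathcal U$ is given by (8), then every cluster point of an infinite sequence generated by Algorithm 1 is a KKT type point.*

*Proof.* Each $\nabla\varphi^y_\ell$ is $L_y$-Lipschitz. Integration along the segment from $y$ to $x$ shows that $\varphi^y_\ell(x)$ differs from its linearization at $y$ by at most $\frac{L_y}2\|x-y\|^2$. Hence

$$
0\le\mathcal U(x,y)-\mathcal F(x,\lambda(y))\le L_y\|x-y\|^2.
$$

Since $\mathcal U(\cdot,y)$ is finite and convex, it is directionally differentiable, and (A1)–(A3) follow. Smoothness gives the continuity and directional convexity assumptions of Theorem 2.

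It remains to check (B). Let $x^k\to\hat x$ along $K$. Choose $i$ with $f_i(x^k)=\lambda_kg_i(x^k)$, and put $v^k=\nabla f_i(x^k)-\lambda_k\nabla g_i(x^k)$. By (8) and (6),

$$
\langle v^k,x^{k+1}-x^k\rangle+\tfrac L2\|x^{k+1}-x^k\|^2\le\mathcal U(x^{k+1},x^k)\le0.
$$

Therefore $\|x^{k+1}-x^k\|\le2\|v^k\|/L$. By continuity, $v^k$ is bounded along $K$. So $x^{k+1}$ and all $g_i(x^{k+1})$ are bounded along $K$, which is (B). □

## 7. Conclusion

### 7.1. Summary of the results

Under the continuity and directional convexity assumptions of [2], a cluster point of the successive upper approximation method is a KKT type point whenever (B) holds. This covers denominators bounded on the feasible set, the case actually proved in [2]. It also covers the quadratic method for data with Lipschitz gradients, without any bound. Example 1 shows that the general statement fails if (B) is simply removed.

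### 7.2. Comments on the proof

The complete argument consists of Theorem 1, Proposition 1 and Theorem 2. Beyond elementary limits, it uses only the existence of a point of least norm in a nonempty closed subset of a Euclidean space. That single point supplies the multipliers, their signs and the complementarity conditions.
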